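\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A sharp step ratio barrier for probabilistic filtering\\
ODE solvers with constant diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly the step size may be reduced in the probabilistic
ODE solver of Schober, S\"arkk\"a and Hennig. We consider the explicit
filter with noise-free observations, constant diffusion and exact initial
derivatives, run on a prescribed mesh. With a $q$-times integrated Wiener
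prior, $q\ge2$, it converges on all meshes with $h_{n+1}\ge\theta h_n$ if
and only if $\theta\ge\theta_q$. Here $\theta_q$ is an explicit algebraic
number, $\theta_2=(3-\sqrt5)/2$, and $1-\theta_q\sim\pi^2/(4q^2)$. At and
above the threshold, the global order is $q+1$ for smooth Lipschitz
problems, and steps may grow arbitrarily fast. Below it, the error for
$y'=\lambda y$ is unbounded on arbitrarily fine meshes, for every real
$\lambda\ne0$. No linear time-invariant prior in companion form with $q$
derivatives has a smaller threshold. For the stationary ones, such as
Mat\'ern priors, no $\theta<1$ guarantees convergence.
\end{abstract}

\noindent\textbf{Keywords} Initial value problems $\cdot$ Nordsieck methods
$\cdot$ variable step sizes $\cdot$ filtering $\cdot$ splines $\cdot$
probabilistic numerics

\section{Introduction}

A multistep method that converges with constant steps need not converge
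when the steps vary. The admissible step changes are therefore a standard
part of its analysis \cite{CL,Gri}, \cite[\S III.5]{HNW}. For probabilistic
solvers the question is easy to overlook, because their prior is defined in
continuous time and supplies an update rule on every mesh.

Schober, S\"arkk\"a and Hennig \cite{SSH} apply a Kalman filter to the
$q$-times integrated Wiener process, IWP($q$). They identify the mean with
the trapezoidal rule for $q=1$, and with a third order Nordsieck method for
$q=2$. The latter result needs constant steps and a steady state, whereas
their code lets a step shrink by a factor of ten. Kersting et
al.~\cite{KSH} prove local rates for all $q$ and a global rate for $q=1$,
again with constant steps. Tronarp et al.~\cite{TSH} prove order $q$ with no
condition on step ratios, but for the maximum a posteriori (MAP) estimate,
which requires a global optimization. The filter itself is commonly run
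with variable steps \cite{BHT,KBSH,KH}. We know of no published result
that says for which step ratios it converges when $q\ge2$.

In this paper, we answer this question for constant diffusion and exact
initialization. For each $q\ge2$ there is a critical ratio $\theta_q$
(Table~\ref{tab:theta}). If every step is at least $\theta_q$ times the
previous one, the IWP($q$) filter has order $q+1$
(Theorem~\ref{thm:conv}). If any smaller ratio is allowed, it fails to
converge even for $y'=\lambda y$ (Theorem~\ref{thm:div}). None of the other
priors considered in \cite{SSH} lowers the barrier, and the stationary ones
raise it to $1$ (Theorem~\ref{thm:priors}). Familiar restrictions, such as
the ratio $1+\sqrt2$ for the two-step backward differentiation formula
\cite{Gri}, limit the growth of the steps. Here growth is harmless, and it
is step reduction that must be limited.

\begin{table}[ht]
\centering
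\caption{The critical ratio, rounded (see Proposition~\ref{prop:theta})}
\label{tab:theta}
\begin{tabular}{lcccccc}
\toprule
$q$ & 2 & 3 & 4 & 5 & 6 & 8\\
\midrule
$\theta_q$ & 0.382 & 0.706 & 0.834 & 0.894 & 0.927 & 0.959\\
\bottomrule
\end{tabular}
\end{table}

The constants themselves come from approximation theory. The number
$1/\theta_2=(3+\sqrt5)/2$ is the critical local mesh ratio for cubic spline
interpolation of continuous functions \cite{Mar,dB1}. Friedland and
Micchelli \cite{FM} treated higher odd degrees by comparison theorems for
products of oscillatory and diagonal matrices; see also the survey
\cite{VS}. We borrow the null spline technique of these works, and our
Lemma~\ref{lem:growth} is a comparison result of their kind. Their
divergence results concern rough data and a two-sided mesh condition. Our
contribution is that a one-sided form of the same bound decides the
convergence of the ODE filter, even for analytic problems.

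\subsection{Problem description}

Fix $q\ge2$ and put $p=q-1$. We consider the scalar problem
\begin{equation}\label{eq:ivp}
y'=f(t,y),\qquad y(0)=y_0,\qquad t\in[0,T],
\end{equation}
where $f\in C^{q+1}([0,T]\times\R)$ is globally Lipschitz in $y$. The
\emph{test equation} is $y'=\lambda y$, $y(0)=1$, with $\lambda\in\R$. The
priors of \cite[\S2.1]{SSH} have the state $(Y,Y',\dots,Y^{(q)})$ and the
dynamics
\begin{equation}\label{eq:prior}
dY^{(q)}=\sum_{k=0}^q a_kY^{(k)}\,dt+\sigma\,dW,
\end{equation}
with real constants $a_k$ and $\sigma>0$. The IWP($q$) has all $a_k=0$.
Let $A(h)$ and $Q(h)$ be the transition matrix and noise covariance over a
step $h$. On a mesh $0=t_0<\dots<t_N=T$ with steps $h_n=t_n-t_{n-1}$, the
filter is
\begin{equation}\label{eq:filter}
\begin{aligned}
m_n^-&=A(h_n)m_{n-1}, & C_n^-&=A(h_n)C_{n-1}A(h_n)^\top+Q(h_n),\\
z_n&=f(t_n,(m_n^-)_0), & K_n&=C_n^-e_1/(C_n^-)_{11},\\
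m_n&=m_n^-+K_n\,(z_n-(m_n^-)_1), & C_n&=C_n^--(C_n^-)_{11}K_nK_n^\top .
\end{aligned}
\end{equation}
State components are numbered from $0$. We use the exact initialization
$m_0=(y(0),\dots,y^{(q)}(0))^\top$, $C_0=0$ of \cite[\S3.2]{SSH}. The means
do not depend on $\sigma$, so estimating a single $\sigma$ after the run
does not change them.

\begin{definition}
Let $0<\theta\le1$. A \emph{$\theta$-mesh} satisfies $h_{n+1}\ge\theta h_n$
for all $n$. The filter \emph{converges on $\theta$-meshes} if, for every
problem \eqref{eq:ivp}, the error $\max_n|(m_n)_0-y(t_n)|$ tends to zero
along every sequence of $\theta$-meshes with $H=\max_n h_n\to0$.
\end{definition}

We write $I_n=[t_{n-1},t_n]$ and set $t_n=0$ for $n<0$. The symbols
$\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$, and $\|\cdot\|_I$ to
$L^2(I)$. The Sobolev space of order $k$ over $L^2$ is $W^k$, and
$(J\varphi)(t)=\int_0^t\varphi$. Positive constants $c,C$ may change from
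line to line.

\section{From the filter to null splines}

We first express the Kalman gain as the integral of a spline that vanishes
at all earlier knots. We then determine how such splines grow along the
mesh.

\subsection{Regression form of the filter}

Let $u_n(t)$ be the mean of $Y(t)$ given $Y'(t_j)=z_j$ for $j\le n$. Then
$(m_n)_k=u_n^{(k)}(t_n)$ and $z_n=f(t_n,u_{n-1}(t_n))$, and $u_N$ is the
smoothed solution. Gaussian conditioning gives
\begin{equation}\label{eq:update}
u_n=u_{n-1}+\bigl(z_n-u_{n-1}'(t_n)\bigr)J\ell_n .
\end{equation}
By the correspondence between conditional means and minimum norm
interpolants \cite{KW}, the function $U=J\ell_n$ solves
\begin{equation}\label{eq:var}
\min\Bigl\|U^{(q+1)}-\sum_k a_kU^{(k)}\Bigr\|\quad\text{subject to}\quad
U(0)=\dots=U^{(q)}(0)=0,\quad U'(t_j)=\delta_{jn}\ \ (j\le n).
\end{equation}
The norm may be taken over any interval $[0,t]$ with $t\ge t_n$. Put
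\[
\kappa_n=\int_0^{t_n}\ell_n=(K_n)_0,\qquad
\kappa_n^+=\int_0^{t_{n+1}}\ell_n .
\]
These are the weights of $z_n$ in the current estimate and in the next
prediction.

Until Section~\ref{sec:priors}, the prior is the IWP($q$) unless stated
otherwise. Let $\omega_t^k(s)=(t-s)_+^k/k!$, so that
$(J^{k+1}\varphi)(t)=\ip{\omega_t^k}{\varphi}$. Let $\psi_1,\psi_2,\dots$
be the Gram--Schmidt orthonormalization of
$\omega^p_{t_1},\omega^p_{t_2},\dots$, and let $\Pi_n$ be the orthogonal
projector onto $\V_n=\spn(\psi_1,\dots,\psi_n)$. Then \eqref{eq:var} gives
\begin{equation}\label{eq:ell}
\ell_n=\Phi_n'/d_n,\qquad \Phi_n=J^{q+1}\psi_n,\qquad
d_n=\ip{\psi_n}{\omega^p_{t_n}}>0 .
\end{equation}
The function $\psi_n$ vanishes beyond $t_n$, and on $I_n$ it is a positive
multiple of $(t_n-t)^p$. Another basis of $\V_n$ consists of the B-splines
$N_1,\dots,N_n$, where $N_j\ge0$ has degree $p$ and knots
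$t_{j-q},\dots,t_j$. On $I_i$, only $N_i,\dots,N_{i+p}$ are nonzero, and
they sum to one.

\subsection{Null splines}

A \emph{null spline} on $[0,t_n]$ is a $C^{2p}$ function that vanishes at
$t_0,\dots,t_n$ and is a polynomial of degree at most $2p+1$ on each $I_i$.
It is \emph{clamped} if it has a $q$-fold zero at $0$. By \eqref{eq:ell},
$\ell_n$ is a clamped null spline on $[0,t_{n-1}]$. For a null spline $s$,
put
\[
v_i(s)=\bigl(h_i^k\,s^{(k)}(t_i)/k!\bigr)_{k=1}^{2p},\qquad h_0:=h_1 .
\]
By equivalence of norms, $\sup_{I_i}|s|$ and $|v_i(s)|$ are comparable,
with constants that depend only on $q$. A piece rescaled to $[0,1]$ has the
form $\sum_{l=1}^{2p}x_l(t^l-t^{2p+1})$. Expanding it at $t=1$ gives
\begin{equation}\label{eq:transfer}
v_i=-B\,D(h_i/h_{i-1})\,v_{i-1},\qquad
B_{kl}=\binom{2p+1}{k}-\binom lk,\qquad D(r)=\diag(r,\dots,r^{2p}).
\end{equation}
The reflection $t\mapsto1-t$ shows that $B^{-1}=D(-1)BD(-1)$.

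The matrix $B$ is oscillatory, as is well known \cite{dBS,FM}. Indeed, its
minor with rows $\mathcal I$ and columns $\mathcal J$ equals the minor of
the Pascal matrix $\bigl(\binom lk\bigr)_{k,l\ge0}$ with rows
$\{0\}\cup\mathcal I$ and columns $\mathcal J\cup\{2p+1\}$. (Subtract the
last column from the others.) Hence $B$ is totally nonnegative and
invertible, and its entries are positive. The same holds for
$B_\theta=BD(\theta)$, $\theta>0$.

Let $S^-(v)$ be the number of sign changes of $v$ with zeros deleted, and
$S^+(v)$ the largest number obtainable by assigning signs to the zeros. We
use two facts from the theory of Gantmacher and Krein
\cite[Chs.~3 and 5]{Pin}. First, a totally nonnegative matrix does not
increase $S^-$. Second, $B_\theta$ has eigenvalues
$\mu_1>\dots>\mu_{2p}>0$, and its eigenvectors $b_k$ satisfy
\begin{equation}\label{eq:GK}
k-1\le S^-(v)\le S^+(v)\le l-1\qquad
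\text{for }0\ne v\in\spn(b_k,\dots,b_l).
\end{equation}
For a clamped null spline, the first $p$ entries of $v_0$ vanish, so
$S^-(v_i)\le p-1$ for all $i$. The slowest growth of such vectors is
governed by
\[
\mu(\theta):=\mu_p .
\]

\begin{lemma}\label{lem:growth}
For each $\theta>0$ there is $c=c(q,\theta)>0$ such that, for all $m\ge0$,
all $r_1,\dots,r_m\ge\theta$ and all $v\in\R^{2p}$ with $S^-(v)\le p-1$,
\[
|BD(r_m)\cdots BD(r_1)\,v|\ \ge\ c\,\mu(\theta)^m\,|v|\,
\prod_{l=1}^m\frac{r_l}{\theta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app}. No upper bound on the $r_l$ is
required. The product on the right will allow us to include the critical
ratio itself in the convergence theorem.

\subsection{The critical ratio}

\begin{proposition}\label{prop:theta}
The function $\mu$ is strictly increasing, and $\mu(\theta_q)=1$ for a
unique $\theta_q\in(0,1)$. This number is the largest zero in $(0,1)$ of
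\[
F_q(\theta)=\sum_{j=0}^{2q-1}\binom{2q-1}{j}\frac{(-1)^j}{1+\theta^j},
\qquad\text{and}\qquad
\log\frac1{\theta_q}=\frac{\pi^2}{2q(2q-1)}+O(q^{-4}).
\]
\end{proposition}

\begin{proof}
For $\theta'\ge\theta$, apply Lemma~\ref{lem:growth} with all
$r_l=\theta'$ to the $p$th eigenvector of $B_{\theta'}$, and let
$m\to\infty$. This shows that $\mu(\theta)/\theta$ is nondecreasing. Thus
the continuous function $\mu$ is strictly increasing and tends to $0$ at
$0$. By reflection, $B_\theta^{-1}$ is similar to $B_{1/\theta}$, so
$\mu_{p+1}(\theta)=1/\mu(1/\theta)$. In particular $\mu(1)>1$, which gives
$\theta_q$. For $\theta_q<\theta<1$ we have $\mu_p>1>\mu_{p+1}$, so $1$ is
not an eigenvalue of $B_\theta$.

Let $0<\theta<1$ and take the knots $-1/\theta,-1,-\theta$. By
\eqref{eq:transfer}, $1$ is an eigenvalue of $B_\theta$ exactly when some
nonzero null spline has the pieces $-P(\theta t)$ and $P(t)$. This means
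that $P(-1)=0$ and that $P(t)+P(\theta t)$ is a multiple of $(1+t)^{2q-1}$.
Comparing coefficients turns this into $F_q(\theta)=0$.

Finally, write $\theta=e^{-\pi b}$ and $n=2q-1$. The partial fraction
expansions
\[
\frac1{1+e^{-x}}=\frac12+2\sum_{k=1,3,\dots}\operatorname{Re}\frac1{x-i\pi k},
\qquad
\sum_{j=0}^n\binom nj\frac{(-1)^j}{x+j}=\frac{n!}{x(x+1)\cdots(x+n)}
\]
give
\[
F_q(e^{-\pi b})=(-1)^q\,\frac{2\,n!\,b^n}{\pi}
\sum_{k=1,3,\dots}\operatorname{Re}\prod_{j=0}^n\frac1{k+ibj}.
\]
The terms with $k\ge3$ sum to $O(9^{-q})$. Let $b_0=\pi/(2q(2q-1))$ and
$0<b\le2b_0$. The product with $k=1$ has modulus at least an absolute
constant. Its argument is $-\sum_j\arctan(bj)=-\pi b/(2b_0)+O(q^{-2})$. The
first positive zero is therefore $b=b_0(1+O(q^{-2}))$.
\end{proof}

\subsection{Detailed example}\label{sec:example}

For $q=2$, the order used in \cite{SSH},
\[
B=\begin{pmatrix}2&1\\3&2\end{pmatrix},\qquad
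\mu(\theta)=\theta\bigl(1+\theta+\sqrt{1+\theta+\theta^2}\bigr),\qquad
\theta_2=\frac{3-\sqrt5}{2}.
\]
The effect can be seen directly in \eqref{eq:filter}. Take $\sigma=1$, let
$c_{02},c_{22}$ be entries of $C_{n-1}$, and put $h=h_n$. Then
\[
\kappa_n=\frac{24c_{02}+12h^2c_{22}+3h^3}{8h(3c_{22}+h)},\quad
(C_n)_{02}=-\frac{h(24c_{02}+6h^2c_{22}+h^3)}{48(3c_{22}+h)},\quad
(C_n)_{22}=\frac{h(4c_{22}+h)}{4(3c_{22}+h)}.
\]
The steady state for step $H$ has $c_{02}=-\sqrt3H^3/72$,
$c_{22}=\sqrt3H/6$ and $\kappa_n/H=(3+\sqrt3)/12\approx0.394$, as found in
\cite{SSH}. Now divide the step by ten, five times in a row. The values of
$\kappa_n/H$ are approximately
\[
-0.698,\qquad 3.37,\qquad -15.6,\qquad 72.7,\qquad -337 .
\]
The gain grows by about $1/\mu(0.1)\approx4.64$ per step while the steps
shrink. For the test equation, each residual $z_n-(m_n^-)_1$ enters the next
observation with the factor $\lambda\kappa_n^+$. However small $H$ is, this
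factor becomes large after $O(\log(1/H))$ reductions.

\section{Classical analysis with variable steps}

We now show that $\theta_q$ separates convergence at order $q+1$ from
divergence.

\subsection{Convergence at and above the critical ratio}

In this subsection, the mesh is a $\theta$-mesh with $\theta=\theta_q$, and
no constant depends on the mesh. The interval $\hat I_j=[t_{j-q},t_j]$ has
length at most $Ch_j$. Suppose that $w\in W^q$ has a $q$-fold zero at $0$
and vanishes at $t_1,\dots,t_{j-1}$. Then it has $q$ zeros in $\hat I_j$,
counted with multiplicity, and Rolle's theorem gives
\begin{equation}\label{eq:rolle}
\sup_{I_j}|w|\le Ch_j^{q-1/2}\,\|w^{(q)}\|_{\hat I_j}.
\end{equation}

\begin{lemma}\label{lem:decay}
There are $C$ and $\gamma\in(0,1)$, depending only on $q$, such that for
$1\le j\le k$
\[
\|\psi_k\|_{[0,t_j]}\le C\gamma^{k-j},\qquad
|\Phi_k(t_j)|\le CH\,h_j^{q-1/2}\gamma^{k-j}.
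\]
\end{lemma}

The first bound is a case of the exponential decay found by de Boor
\cite{dB2}. Only the second one needs the critical ratio.

\begin{proof}
Let $s=\Phi_k'$, $v_i=v_i(s)$, $E_j=\|s^{(q)}\|_{[0,t_j]}^2$ and $j<k$.
Integrate $E_j$ by parts $p$ times. The remaining integral of
$s's^{(2q-1)}$ vanishes, because $s^{(2q-1)}$ is piecewise constant and $s$
is zero at the knots. With \eqref{eq:rolle} we obtain
\[
E_j\le\sum_{l=1}^p|s^{(l)}(t_j)\,s^{(2q-1-l)}(t_j)|
\le Ch_j^{1-2q}|v_j|^2\le C(E_j-E_{j-q}).
\]
Hence $E_{j-q}\le(1-1/C)E_j$. Since $E_k=1$, the first bound follows. By
\eqref{eq:rolle}, also $|v_j|\le Ch_j^{q-1/2}\gamma^{k-j}$.

For $i\le j$, put $x_i=h_j\theta^{i-j}$, so that $h_i\le\min(x_i,H)$. Since
$\mu(\theta)=1$, Lemma~\ref{lem:growth} gives $|v_i|\le C(h_i/x_i)|v_j|$.
The $x_i$ form a geometric sequence, and so
\[
|\Phi_k(t_j)|\le C\sum_{i\le j}h_i|v_i|
\le C|v_j|\sum_{i\le j}\min\Bigl(x_i,\frac{H^2}{x_i}\Bigr)
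\le\frac{2CH}{1-\theta}\,|v_j| .
\]
For $j=k$, use the bound at $t_{k-1}$ together with $h_{k-1}\le h_k/\theta$
and $\int_{I_k}|s|\le Ch_k^{q+1/2}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let the prior be the IWP($q$), $q\ge2$. For every problem \eqref{eq:ivp}
there are $C,H_0>0$ such that, on every $\theta_q$-mesh with $H\le H_0$,
\[
\sup_{0\le t\le t_n}|u_n(t)-y(t)|\le CH^{q+1}\qquad(0\le n\le N).
\]
In particular, both the filtered and the smoothed mean have order $q+1$.
\end{theorem}

\begin{proof}
The prior mean $u_0$ is the Taylor polynomial of $y$ of degree $q$. By
\eqref{eq:update}, $u_n=u_0+\sum_{k\le n}\xi_k\Phi_k$ for certain numbers
$\xi_k$. Put
\[
M_n=\|u_n^{(q+1)}\|=\Bigl(\sum_{k\le n}\xi_k^2\Bigr)^{1/2},\qquad
g_n(t)=f(t,u_n(t)).
\]

\emph{Step 1: the data are close to values of $g_n$.}
We have $z_{n+1}=g_n(t_{n+1})$. For $j\le n$, the Lipschitz condition and
Lemma~\ref{lem:decay} give
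\[
|z_j-g_n(t_j)|\le C|u_{j-1}(t_j)-u_n(t_j)|
\le CHh_j^{q-1/2}\sum_{k=j}^n\gamma^{k-j}|\xi_k| .
\]
Fix a smooth $\zeta$ supported in $(-\frac12,\frac12)$ with $\zeta(0)=1$,
and let
\[
\eta_n(t)=\sum_{j=1}^n\bigl(z_j-g_n(t_j)\bigr)\,
\zeta\Bigl(\frac{t-t_j}{\theta h_j}\Bigr).
\]
The summands have disjoint supports, each containing only one knot. Young's
inequality for sequences yields
\begin{equation}\label{eq:eta}
\|\eta_n^{(q)}\|\le CHM_n,\qquad\|\eta_n\|\le CH^{q+1}M_n .
\end{equation}
For $m\in\{n,n+1\}$ with $m\le N$, the function $u_m'-g_n-\eta_n$ vanishes
at $t_1,\dots,t_m$. It has a $q$-fold zero at $0$, because the
initialization is exact. Its $q$th derivative is therefore orthogonal to
$\V_m$, that is,
\begin{equation}\label{eq:proj}
u_m^{(q+1)}=\Pi_m\bigl(g_n^{(q)}+\eta_n^{(q)}\bigr).
\end{equation}

Choose $\Gamma$ such that $\|(d/dt)^qf(t,u(t))\|_{[0,t']}\le\Gamma$
whenever $t'\le T$ and $\|u-y\|_{C^q[0,t']}\le1$. We show by induction that
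$M_n\le\Gamma+1$, and obtain the error bound along the way. We have
$M_0=0$. Assume that $M_n\le\Gamma+1$.

\emph{Step 2: the error of $u_n$.}
By assumption, $u_n$ is bounded in $W^{q+1}$, so $G=g_n^{(q)}$ is bounded
in $W^1$. Let $\tilde G=\sum_{j\le n}G(t_j)N_j\in\V_n$. For $t\le t_{n-p}$
we have $|G(t)-\tilde G(t)|\le\int_t^{\min(t+qH,T)}|G'|$, and everywhere
$|G-\tilde G|\le2\sup|G|$. Hence, on $[0,t_n]$,
\[
G+\eta_n^{(q)}=\tilde G+\alpha+\beta,\qquad
\|\alpha\|\le CH,\qquad\|\beta\|\le CH^{1/2},
\]
with $\beta$ supported in $[t_{n-p},t_n]$. Only the $\psi_k$ with $k>n-p$
contribute to $\Pi_n\beta$. Thus Lemma~\ref{lem:decay} gives
$\|(\Pi_n-1)\beta\|_{[0,t_j]}\le CH^{1/2}\gamma^{n-j}$.

Let $w=u_n'-g_n-\eta_n$. By \eqref{eq:proj},
$w^{(q)}=(\Pi_n-1)(\alpha+\beta)$. The intervals $\hat I_j$ overlap at most
$q$ times, so \eqref{eq:rolle} and the Cauchy--Schwarz inequality give
\[
\int_0^{t_n}|w|\le C\sum_{j\le n}h_j^{q+1/2}\|w^{(q)}\|_{\hat I_j}
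\le CH^q\sqrt T\,\|\alpha\|+CH^{q+1}\sum_{j\le n}\gamma^{n-j}\le CH^{q+1}.
\]
With \eqref{eq:eta}, the defect $u_n'-f(\cdot,u_n)$ is $O(H^{q+1})$ in
$L^1(0,t_n)$. Gronwall's inequality gives $|u_n-y|\le CH^{q+1}$ on
$[0,t_n]$.

\emph{Step 3: closing the induction.}
Let $n<N$. Extend $e=u_n-y$ by zero to $t<0$. Then $e\in C^q$, and
$e^{(q)}$ is H\"older continuous with exponent $\frac12$ and constant $C$.
For $t\le t_n$, the $q$th backward difference of $e$ with step $H$ is
$O(H^{q+1})$ by Step 2. It equals $H^qe^{(q)}(t')$ for some
$t'\in[t-qH,t]$. Hence $|e^{(q)}|\le CH^{1/2}$ on $[0,t_{n+1}]$, and
integration from $0$ gives $\|e\|_{C^q[0,t_{n+1}]}\le1$ for small $H$. Now
\eqref{eq:proj} and \eqref{eq:eta} give
$M_{n+1}\le\Gamma+CH(\Gamma+1)\le\Gamma+1$ for small $H$. None of the
constants depends on $n$.
\end{proof}

\subsection{Divergence below the critical ratio}\label{sec:div}

\begin{theorem}\label{thm:div}
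Apply the IWP($q$) filter, $q\ge2$, to the test equation on $[0,T]$, and
let $0<\theta<\theta_q$.
\begin{enumerate}
\item[(a)] For every real $\lambda\ne0$ there are $c,C>0$ with the
following property. For all sufficiently small $H$ and all integers
$n\ge C\log(1/H)$, there is a mesh on which
\[
|(m_n)_0|\ge e^{cn^2}.
\]
It has at most $C(n+1/H)$ steps, each of length at most $H$, and all its
step ratios lie in $[\theta,1/\theta]$.
\item[(b)] There is a sequence of $\theta$-meshes with nonincreasing steps
and $H\to0$ along which the final value satisfies $|(m_N)_0|\to\infty$ for
almost every $\lambda\in\R$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:example} showed the mechanism. For a proof, we must
exclude cancellation, first in the gains and then in the mean. For
$\theta\in(0,1)$, $\tau>0$ and an integer $\nu\ge2$, consider the infinite
mesh
\[
\Delta(\tau,\nu):\qquad h_1=\tau,\qquad h_2=\dots=h_\nu=1,\qquad
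h_n=\theta^{n-\nu}\quad(n>\nu).
\]
Its knots accumulate at a point $t_\infty<\infty$. For
$\tau\in[1,1/\theta]$, it is a $\theta$-mesh with nonincreasing steps. From
now on, constants may depend on this mesh, and $\mu=\mu(\theta)$.

\begin{lemma}\label{lem:generic}
Fix $\theta\in(0,1)$ and $\nu\ge2$. For all but countably many $\tau$:
\begin{enumerate}
\item[(i)] $\kappa_n\ne0$ and $\kappa_n^+\ne0$ for all $n\ge1$;
\item[(ii)] if $\theta<\theta_q$, every nonzero clamped null spline $s$ on
$[0,t_\infty)$ with $v_\nu(s)\in\spn(b_p,\dots,b_{2p})$ has
$\int_0^{t_\infty}s\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\ne0$ be a clamped null spline with $S^-(v_1(s))\ge p-1$. The
polynomial $r\mapsto s(t_1-\tau r)/r$ has $2p+1$ coefficients, with at most
$2p-(p-1)=q$ sign changes. It has a $q$-fold zero at $r=1$. By Descartes'
rule it has no other positive zero, so $s$ has one sign on $I_1$. Let
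$x=D(1/\tau)v_1(s)$ be the vector of unscaled Taylor coefficients at $t_1$.
For $\tau\ge1$ we conclude that
\begin{equation}\label{eq:first}
\Bigl|\int_{I_1}s\Bigr|\ge c\,\tau|v_1(s)|\ge c\,\tau^2|x|,
\end{equation}
where $c$ depends only on $q$.

(i) The function $\ell_1$ is positive for $t>0$. Let $n\ge2$. On $I_n$,
$\ell_n^{(q)}$ is a positive multiple of $(t_n-t)^p$, so the last $p$
entries of $v_{n-1}(\ell_n)$ are nonzero and alternate in sign. Since $S^-$
does not increase along \eqref{eq:transfer}, the bound \eqref{eq:first}
applies to $\ell_n$. To the right of $t_1$, the function $\ell_n$ is
determined by $x$ through \eqref{eq:transfer}, the condition
$\ell_n^{(2p)}(t_n)=0$, and polynomial continuation of degree $p$ beyond
$t_n$. This linear map does not involve $\tau$. Thus
$\int_{t_1}^{t_{n+1}}|\ell_n|\le C|x|$, with $C$ depending on $n$ but not on
$\tau$. Hence $\kappa_n$ and $\kappa_n^+$ are nonzero for large $\tau$. They
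are rational functions of $\tau$, so each has finitely many zeros.

(ii) The null splines with $v_\nu\in\spn(b_p,\dots,b_{2p})$, clamped or
not, form a space of dimension $p+1$, which we parametrize by $v_\nu$. On
this space, $x$ and $\int_{t_1}^{t_\infty}s$ do not depend on $\tau$. The
integral converges because $\mu<1$, and it is $O(|x|)$. Consider the map
\[
s\mapsto\Bigl(s'(0),\dots,s^{(p)}(0),\int_0^{t_\infty}s\Bigr).
\]
Its matrix is square, with entries rational in $\tau$. A nonzero element of
its kernel is clamped and satisfies $S^-(v_1)\ge S^-(v_\nu)\ge p-1$ by
\eqref{eq:GK}. For large $\tau$, this contradicts \eqref{eq:first}. So the
determinant has only finitely many zeros.
\end{proof}

\begin{proposition}\label{prop:gain}
Let $\theta<\theta_q$, and let $\tau$ be as in Lemma~\ref{lem:generic}. On
$\Delta(\tau,\nu)$ we have $|\kappa_n|,|\kappa_n^+|\ge c\mu^{-n}$ for all
$n\ge1$.
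\end{proposition}

\begin{proof}
The clamped null splines form a space of dimension $p$. By \eqref{eq:GK},
no nonzero element has $v_\nu\in\spn(b_{p+1},\dots,b_{2p})$. Hence there is
a basis $s_1,\dots,s_p$ with
$v_\nu(s_k)\in(-\mu_k)^\nu b_k+\spn(b_{p+1},\dots,b_{2p})$. Put
$v=v_{n-1}(\ell_n)$. We have the following facts, where $o(1)$ refers to
$i\to\infty$ or $n\to\infty$.
\begin{enumerate}
\item[(F1)] $v_i(s_k)=(-\mu_k)^i(b_k+o(1))$ and
$\sup_{I_i}|s_k|\le C\mu_k^i$.
\item[(F2)] $|\int_0^{t_\infty}s_p|\ge c$.
\item[(F3)] $|\ell_n|\le C|v|$ on $[t_{n-1},t_{n+1}]$. Moreover, $v$ lies
within $o(1)|v|$ of a vector whose last $p$ entries alternate weakly in
sign.
\end{enumerate}
Here (F1) follows from \eqref{eq:transfer}, and (F2) is
Lemma~\ref{lem:generic}(ii). Fact (F3) follows by rescaling the description
of $\ell_n$ in the proof of Lemma~\ref{lem:generic}(i). Its $o(1)$ term is
zero here, and is included for use in Section~\ref{sec:priors}.

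On $[0,t_{n-1}]$, write $\ell_n=\sum_{k\le p}\beta_k(-\mu_k)^{1-n}s_k$. By
(F1), $v=\sum_k\beta_k(b_k+o(1))$, so $|\beta_k|\le C|v|$ for large $n$. By
(F3) and $\ell_n(t_n)=1$, we have $|v|\ge c$.

We claim that $|\beta_p|\ge c|v|$ for large $n$. Otherwise, a subsequence
of $v/|v|$ converges to a unit vector in $\spn(b_1,\dots,b_{p-1})$. For
$p=1$ there is no such vector. For $p\ge2$ it has $S^+\le p-2$ by
\eqref{eq:GK}, but $S^+\ge p-1$ by (F3). This proves the claim.

For $t\in\{t_n,t_{n+1}\}$ and large $n$, it follows that
\[
\Bigl|\int_0^t\ell_n\Bigr|\ge|v|\Bigl(c\mu^{-n}
-C\sum_{k<p}\sum_{i<n}\theta^i\mu_k^{i-n}-C\theta^n\Bigr).
\]
Each inner sum is at most $n\max(\theta,1/\mu_k)^n$. Since $\theta<1<1/\mu$
and $\mu_k>\mu$, the subtracted terms are $o(\mu^{-n})$. This proves the
bound for large $n$. Lemma~\ref{lem:generic}(i) covers the remaining $n$.
\end{proof}

Large gains could still be harmless if the residuals happened to be very
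small. We exclude this by viewing the computed value as a polynomial in
$\lambda$.

\begin{lemma}\label{lem:poly}
Take any prior \eqref{eq:prior} and an infinite mesh on which
$|\kappa_n|,|\kappa_n^+|\ge c\varrho^n$ for all $n\ge1$, where $\varrho>1$.
Assume that $A(h_1)_{0q}\ne0$. Then, for the test equation, the set
\[
\Lambda_n=\{\lambda\in\R:\ |(m_n)_0|\le\varrho^{n^2/4}\}
\]
has Lebesgue measure at most $Cn\varrho^{-n/4}$.
\end{lemma}

\begin{proof}
We have $u_0(t)=\sum_{k\le q}A(t)_{0k}\lambda^k$ and
$z_n=\lambda u_{n-1}(t_n)$. By induction in \eqref{eq:update}, $u_n(t)$ is
a polynomial in $\lambda$ of degree at most $q+n$, and the coefficient of
$\lambda^{q+n}$ is
\[
A(h_1)_{0q}\,\kappa_1^+\cdots\kappa_{n-1}^+\,(J\ell_n)(t).
\]
At $t=t_n$, its modulus is at least $c^n\varrho^{n^2/2}$. Factoring the
polynomial shows that every $\lambda\in\Lambda_n$ is within
$(c^{-n}\varrho^{-n^2/4})^{1/(q+n)}\le C\varrho^{-n/4}$ of one of its $q+n$
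roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
For each $\nu$, choose $\tau\in[1,1/\theta]$ as in Lemma~\ref{lem:generic}.
By Proposition~\ref{prop:gain}, Lemma~\ref{lem:poly} applies to
$\Delta(\tau,\nu)$ with $\varrho=1/\mu$. By scale invariance of the IWP, the
mesh $\varepsilon\Delta$ with parameter $\lambda$ gives the same $(m_n)_0$
as the mesh $\Delta$ with parameter $\varepsilon\lambda$.

(a) Take $\nu=2$. If $n\ge C\log(1/H)$ with $C$ large, the measure of
$\Lambda_n$ is less than $|\lambda|\theta H/2$. Hence some
$\varepsilon\in[\theta H/2,\theta H]$ has
$\varepsilon\lambda\notin\Lambda_n$. Use the first $n$ steps of
$\varepsilon\Delta(\tau,2)$. Then enlarge the steps by factors $1/\theta$
until they equal $\varepsilon$, and fill the rest of $[0,T]$ with equal
steps of a length in $[\theta\varepsilon,\varepsilon]$. This is possible
for small $H$.

(b) Truncate $\Delta(\tau,\nu)$ after $N\ge\nu$ steps and scale it by
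$T/t_N$. The largest step is $O(1/\nu)$. The final value exceeds
$\varrho^{N^2/4}$ in modulus unless $\lambda\in(t_N/T)\Lambda_N$. Choose
$N$ so large that this set has measure at most $2^{-\nu}$. The
Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{corollary}
For $q\ge2$, the IWP($q$) filter converges on $\theta$-meshes if and only
if $\theta\ge\theta_q$.
\end{corollary}

The failure is caused by feeding the predictions back into $f$. If $f$ does
not depend on $y$, then $\eta_n=0$ in the proof of Theorem~\ref{thm:conv},
and that proof works for every $\theta>0$. With a fixed $\sigma$, the
posterior gives no warning of the failure. The standard deviation of
$Y(t_n)$ is $\sigma\|(1-\Pi_n)\omega^q_{t_n}\|$, which is $O(\sigma H^q)$
for every fixed $\theta>0$ by duality and \eqref{eq:rolle}.

\section{Other Gauss--Markov priors}\label{sec:priors}

One may hope to avoid the barrier by a different choice of the coefficients
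in \eqref{eq:prior}. This is not possible, and any feedback from $Y$ itself
makes matters worse. The models with a stationary law, which include the
Mat\'ern priors, have an invertible drift matrix and hence $a_0\ne0$.

\begin{theorem}\label{thm:priors}
Take any prior \eqref{eq:prior} with $q\ge2$. Let $0<\theta<\theta_q$ if
$a_0=0$, and let $0<\theta<1$ if $a_0\ne0$. There is a sequence of
$\theta$-meshes of $[0,T]$, with nonincreasing steps and $H\to0$, along
which $\max_n|(m_n)_0-y(t_n)|\to\infty$ for the test equation and almost
every $\lambda\in\R$.
\end{theorem}

\begin{proof}
If $a_0\ne0$, we may enlarge $\theta$ and assume $\theta\ge\theta_q$. Let
$\Delta=\Delta(\tau,2)$, with $\tau\in[1,1/\theta]$ as in
Lemma~\ref{lem:generic}. We claim that, for every sufficiently small
$\varepsilon>0$, the gains on $\varepsilon\Delta$ satisfy
\begin{equation}\label{eq:claim}
|\kappa_n|,|\kappa_n^+|\ge c\varrho^n\quad\text{for all large }n,\qquad
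\varrho=\begin{cases}1/\mu,&a_0=0,\\ \theta^{-p},&a_0\ne0.\end{cases}
\end{equation}

We first show that the claim suffices. Up to a factor $\varepsilon$, the
gains on $\varepsilon\Delta$ are those on $\Delta$ for the coefficients
$\varepsilon^{q+1-k}a_k$. The latter are real analytic in
$\varepsilon\in\R$, because the denominators in \eqref{eq:filter} are
positive. They are nonzero at $\varepsilon=0$ by
Lemma~\ref{lem:generic}(i). So for all but countably many $\varepsilon$ no
gain vanishes, and \eqref{eq:claim} extends to all $n$. Also
$A(\varepsilon\tau)_{0q}\ne0$ for small $\varepsilon$.

Take a sequence $\varepsilon_j\to0$ of such values. By
Lemma~\ref{lem:poly}, we can truncate $\varepsilon_j\Delta$ at some
$n\ge j$ for which $\Lambda_n$ has measure at most $2^{-j}$. Fill the rest
of $[0,T]$ with equal steps of a length in $[\theta h_n,h_n]$. The
Borel--Cantelli lemma gives the theorem. It remains to prove
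\eqref{eq:claim}.

\emph{The case $a_0=0$.}
We work on $\Delta$ with the rescaled coefficients. Let
\[
\mathcal L=(d/dt)^q-\sum_{k=1}^q\varepsilon^{q+1-k}a_k(d/dt)^{k-1}.
\]
By \eqref{eq:var}, $\ell_n$ minimizes $\|\mathcal L\ell_n\|$ under the
interpolation conditions. It is therefore $C^{2p}$, solves
$\mathcal L^*\mathcal L\ell_n=0$ between knots, and solves
$\mathcal L\ell_n=0$ beyond $t_n$. Define null splines with solutions of
$\mathcal L^*\mathcal Ls=0$ in place of polynomials. After rescaling $I_i$
to unit length, this equation and its fundamental solutions differ by
$O(\varepsilon h_i)$ from those for $\varepsilon=0$. Thus
\eqref{eq:transfer} holds with $B+O(\varepsilon h_i)$ in place of $B$.

These perturbations are summable, so Levinson's argument applies
\cite{BL}. Fix $k\le2p$. For $i>2$, the vectors $x_i=(-\mu_k)^{-i}v_i$ obey
$x_i=(X+E_i)x_{i-1}$, where $X=B_\theta/\mu_k$ and
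$\sum_i|E_i|=O(\varepsilon)$. Let $P$ be the spectral projector onto
$\spn(b_k,\dots,b_{2p})$. In the equation
\[
x_i=b_k+\sum_{2<l\le i}X^{i-l}PE_lx_{l-1}-\sum_{l>i}X^{i-l}(1-P)E_lx_{l-1}
\qquad(i\ge2),
\]
the matrices $X^{i-l}P$ and $X^{i-l}(1-P)$ that occur are bounded. For
small $\varepsilon$, the right side is a contraction on bounded sequences.
Its fixed point solves the recursion and equals $b_k+O(\varepsilon)$,
uniformly in $i$.

Use these $2p$ solutions in place of $(-\mu_k)^ib_k$ to define the basis
$s_1,\dots,s_p$ in the proof of Proposition~\ref{prop:gain}. The space of
vectors $v_2$ of clamped null splines changes by $O(\varepsilon)$, so $s_k$
changes by $O(\varepsilon\mu_k^i)$ on $I_i$. This gives (F1) and (F2) with
constants independent of small $\varepsilon$. The term $o(1)$ now refers to
the joint limit of large index and small $\varepsilon$.

For (F3), rescale $I_n$ to unit length. There $\ell_n$ is determined by
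$\ell_n(t_{n-1})=0$, by $v$, and by $(\mathcal L\ell_n)^{(p-1)}(t_n)=0$.
This linear system is an $O(\varepsilon)$ perturbation of a nonsingular
one. So $\ell_n$ and its derivatives up to order $2q$ are $O(|v|)$ on $I_n$,
and then also on $I_{n+1}$. The conditions
$(\mathcal L\ell_n)^{(j)}(t_n)=0$ for $j<p$ and the differential equation
show that $\ell_n^{(q)}$ is within $O(\varepsilon|v|)$ of a multiple of
$(t_n-t)^p$ in $C^p(I_n)$. This is (F3). The proof of
Proposition~\ref{prop:gain} for large $n$ used only (F1)--(F3), so it gives
\eqref{eq:claim}.

\emph{The case $a_0\ne0$.}
Fix $\varepsilon$ and work on $\varepsilon\Delta$, in $L^2(0,t_\infty)$. We
keep the IWP objects $\psi_n,\Phi_n,d_n,\V_n$. Let
\[
\mathcal F=\sum_{k=0}^qa_kJ^{q+1-k},\qquad
\mathcal G=(1-\mathcal F)^*(1-\mathcal F)=1+\mathcal K .
\]
Since $\mathcal F$ is a Volterra operator, $\mathcal G$ defines an
equivalent inner product. The operator
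$\mathcal K=-\mathcal F-\mathcal F^*(1-\mathcal F)$ maps $L^2$ boundedly
into $C[0,t_\infty]$, and
$(\mathcal K\chi)(t_\infty)=-(\mathcal F\chi)(t_\infty)$ for every $\chi$.

By \eqref{eq:var}, $\varphi_n=\ell_n^{(q)}$ satisfies
$\Pi_n\varphi_n=\psi_n/d_n$ and is $\mathcal G$-orthogonal to
$\V_n^\perp$. Let $t\in\{t_n,t_{n+1}\}$, and let $\chi_n$ be the
$\mathcal G$-orthogonal projection of $\mathcal G^{-1}\omega_t^q$ onto
$\V_n^\perp$. Then $\omega_t^q-\mathcal G\chi_n\in\V_n$, and so
\begin{equation}\label{eq:rho}
\int_0^t\ell_n=\ip{\omega_t^q-\mathcal G\chi_n}{\varphi_n}
=\frac{\ip{\rho_n}{\psi_n}}{d_n},\qquad
\rho_n=\omega_t^q-\mathcal K\chi_n .
\end{equation}
The spaces $\V_n^\perp$ decrease to a space $\mathcal Z$. Hence $\chi_n$
converges to the $\mathcal G$-orthogonal projection $\chi$ of
$\mathcal G^{-1}\omega^q_{t_\infty}$ onto $\mathcal Z$, and $\rho_n$
converges uniformly to the continuous function
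$\rho=\omega^q_{t_\infty}-\mathcal K\chi$.

The space $\mathcal Z$ contains the Legendre polynomial of degree $q$ on
$I_1$, extended by zero. This is not orthogonal to $\omega^q_{t_\infty}$,
so $\chi\ne0$. The function $J^q\chi$ vanishes at all knots. By Rolle's
theorem and continuity, $J^q\chi,\dots,J\chi$ all vanish at $t_\infty$.
Therefore
\[
\rho(t_\infty)=(\mathcal F\chi)(t_\infty)
=a_0\ip{\omega^q_{t_\infty}}{\chi}=a_0\ip{\mathcal G\chi}{\chi}\ne0 .
\]

We need two estimates for $\psi_n$. Since $\mu\ge1$,
Lemma~\ref{lem:growth} and \eqref{eq:rolle} give
$|v_j(\Phi_n')|\le C|v_{n-1}(\Phi_n')|\le Ch_n^{q-1/2}$ for $j<n$. Thus
\begin{equation}\label{eq:L1}
\int_{I_j}|\psi_n|\le Ch_j^{1-q}h_n^{q-1/2}\le Ch_n^{1/2}\theta^{p(n-j)},
\end{equation}
and this also holds for $j=n$, because $\|\psi_n\|=1$. Next, the Gram
matrix of the B-splines is totally nonnegative \cite[Ch.~10]{Kar}. The
$\psi_n$ are also the Gram--Schmidt vectors of $N_1,N_2,\dots$. So for
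$j\ge n$, the number $\ip{N_j}{\psi_n}$ is a positive multiple of a minor
of that matrix, while it is zero for $j<n$. On $I_n$ we have
$N_n(t)=(t_n-t)^p/\prod_{l=1}^p(t_n-t_{n-l})$. Consequently
\[
\ip1{\psi_n}=\sum_j\ip{N_j}{\psi_n}\ge\ip{N_n}{\psi_n}
=\operatorname{dist}(N_n,\V_{n-1})\ge\|N_n\|_{I_n}\ge ch_n^{1/2}.
\]

By \eqref{eq:L1} and uniform convergence,
$\ip{\rho_n}{\psi_n}=\rho(t_\infty)\ip1{\psi_n}+o(h_n^{1/2})$. Finally,
$d_n=\Phi_n'(t_n)\le Ch_n^{q-1/2}$ by \eqref{eq:rolle}. So \eqref{eq:rho}
has modulus at least $ch_n^{-p}$ for large $n$, which is \eqref{eq:claim}.
\end{proof}

\section{Conclusions}

The constant step analysis of \cite{SSH} extends to the IWP($q$) filter on
all $\theta_q$-meshes, with order $q+1$, and to no smaller ratio. As $q$
grows, the step reduction that can be allowed throughout a run shrinks to
a fraction of about $\pi^2/(4q^2)$ per step. Among the priors
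\eqref{eq:prior}, none tolerates a smaller ratio than the integrated Wiener
process.

These results concern constant diffusion and prescribed meshes. In that
setting, a step size controller for the IWP($q$) obtains the guarantee of
Theorem~\ref{thm:conv} by keeping the ratio of consecutive accepted steps
at or above $\theta_q$. The limit $0.1$ used in \cite{SSH} for $q=2$ does
not suffice. The full algorithm of \cite{SSH} also re-estimates $\sigma$ in
every step and selects the mesh from the residuals. This changes the gains,
and we do not claim that it diverges.

\appendix
\section{Proof of Lemma~\ref{lem:growth}}\label{app}

Multiplying on the left by a fixed power of $B_\theta$ shows that it
suffices to treat large $m$. Split $\{1,\dots,2p\}$ into $p$ nonempty
consecutive blocks, on each of which $v$ does not change sign. Then
$v=Zx$ with $|x|=|v|$, where the $k$th column of $Z\in\R^{2p\times p}$ is a
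nonnegative unit vector supported in the $k$th block. The set of all such
$Z$ is compact. Let $M$ and $\tilde M$ consist of the first $p$ rows of
\[
B_\theta^mZ\qquad\text{and}\qquad BD(r_m)\cdots BD(r_1)Z,
\]
and put $R=\prod_lr_l/\theta$. It suffices to show that
$|\tilde M^{-1}|\le C\mu_p^{-m}/R$.

\emph{Constant ratios.}
We have $M=U\diag(\mu_1^m,\dots,\mu_p^m)VZ+O(\mu_{p+1}^m)$. Here $U$
consists of the first $p$ rows of $(b_1,\dots,b_p)$, and $V$ returns the
first $p$ coordinates of a vector in the eigenbasis. A nonzero vector whose
first $p$ entries vanish has $S^+\ge p$, so $U$ is invertible by
\eqref{eq:GK}. Every vector in the range of $Z$ has $S^-\le p-1$, so $VZ$
is invertible by \eqref{eq:GK}. By compactness, its inverse is bounded
uniformly in $Z$. Hence $M$ is invertible and $|M^{-1}|\le C\mu_p^{-m}$ for
large $m$.

\emph{Comparison.}
Let $M'$ and $\tilde M'$ arise from $M$ and $\tilde M$ by deleting the same
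row and the same column. We show that
\begin{equation}\label{eq:compare}
R\,\det M\,\det\tilde M'\le\det\tilde M\,\det M' .
\end{equation}
All four determinants are nonnegative, and the expansion below also gives
$\det\tilde M\ge\det M>0$. By Cramer's rule, \eqref{eq:compare} then bounds
each entry of $\tilde M^{-1}$ in modulus by $1/R$ times the corresponding
entry of $M^{-1}$. This proves the lemma.

Call a nonnegative matrix $F$ \emph{noncrossing} if $F_{ij'}F_{i'j}=0$
whenever $i<i'$ and $j<j'$. Every minor of such a matrix is the product of
its diagonal entries. Nonnegative diagonal and bidiagonal matrices are
noncrossing, and so is $Z$. By the Loewner--Whitney theorem, an invertible
totally nonnegative matrix is a product of nonnegative bidiagonal matrices
\cite[Ch.~6]{Pin}. Factoring each $B$ in this way gives
$B_\theta^mZ=F_L\cdots F_1$ with noncrossing factors. The factors
$D(\theta)$ occupy certain positions $k_1,\dots,k_m$.

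A \emph{path} is a sequence of indices $\pi=(\pi(0),\dots,\pi(L))$. Put
\[
w(\pi)=\prod_{k=1}^L(F_k)_{\pi(k),\pi(k-1)},\qquad
g(\pi)=\prod_{l=1}^m(r_l/\theta)^{\pi(k_l)} .
\]
Order the paths pointwise. Then $g$ is nondecreasing and $g\ge R\ge1$.
Moreover,
\begin{equation}\label{eq:lattice}
w(\pi)w(\pi')\le w(\pi\vee\pi')\,w(\pi\wedge\pi').
\end{equation}
Indeed, in each factor either the paths cross and the left side vanishes,
or the contributions to both sides agree.

Extend $w$ and $g$ to tuples of paths by taking products. By the
Cauchy--Binet formula, a minor of $M$ is the sum of $w$ over all tuples of
paths that start at its columns, end at its rows, and are strictly ordered
at every position. For $\tilde M$, the weight is $wg$.

Fix a path $\pi_1$ from $1$ to $1$. Let $\mathcal P$ be the set of tuples
$(\pi_2,\dots,\pi_p)$ in which $\pi_k$ runs from $k$ to $k$ and
$\pi_1<\pi_2<\dots<\pi_p$ at every position. Let $\mathcal Q$ be the set of
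$(p-1)$-tuples in the expansion of $\det M'$. The $k$th element of a
$(p-1)$-subset of $\{1,\dots,p\}$ is at most $k+1$. Pointwise maxima and
minima preserve strict order. Therefore
$\mathcal P\vee\mathcal Q\subset\mathcal P$ and
$\mathcal P\wedge\mathcal Q\subset\mathcal Q$.

We now use the four functions theorem \cite{AD}. It states that if
nonnegative functions on a finite distributive lattice satisfy
$f_1(a)f_2(b)\le f_3(a\vee b)f_4(a\wedge b)$ for all $a,b$, then
\[
\sum_{\mathcal P}f_1\,\sum_{\mathcal Q}f_2\le
\sum_{\mathcal P\vee\mathcal Q}f_3\,\sum_{\mathcal P\wedge\mathcal Q}f_4
\]
for all subsets $\mathcal P,\mathcal Q$. By \eqref{eq:lattice} and the
monotonicity of $g$, it applies to the lattice of $(p-1)$-tuples of paths
with $f_1=f_4=w$ and $f_2=f_3=wg$. We obtain
\[
\sum_{\mathcal P}w\,\sum_{\mathcal Q}wg\le
\sum_{\mathcal P}wg\,\sum_{\mathcal Q}w .
\]
(For $p=1$, all four sums equal $1$.) Multiplying by
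$Rw(\pi_1)\le w(\pi_1)g(\pi_1)$ and summing over $\pi_1$ gives
\eqref{eq:compare}.\qed

\end{document}
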